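# Expected losses of maximum likelihood tomography with finite data: uniform formulas and the onset of the Cramér–Rao regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the expected squared Hilbert–Schmidt distance and expected infidelity of maximum likelihood state tomography with $N$ trials. For one qubit we derive closed formulas and prove that their relative error is $O((Np_{\min})^{-1/2})$, uniformly in the state, where $p_{\min}$ is the smallest outcome probability. This proves the Hilbert–Schmidt approximation of Sugiyama, Turner and Murao and corrects their infidelity approximation at leading order. We also determine both losses in the remaining regime, where $Np_{\min}$ is bounded. In arbitrary dimension, we give an explicit amount of data beyond which the expected losses agree with their Cramér–Rao values, with absolute constants. For covariant measurements of well-conditioned states this amount is optimal up to logarithmic factors.

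## I. Introduction

In quantum state tomography a density matrix is inferred from finitely many measurement outcomes, most often by maximizing the likelihood. The accuracy of the procedure is summarized by an expected loss. For a fixed full-rank state, the expected loss is asymptotically the Cramér–Rao value. The states prepared in experiments, however, often have small eigenvalues, and nonnegativity then affects the estimate even for very large data sets.

Sugiyama, Turner and Murao [1] studied this effect for one qubit. They replaced the data by a Gaussian, the Bloch sphere by a tangent plane and, for mixed states, the infidelity by its second-order expansion. This gave approximate expected losses and a number of trials $N^*$ marking the onset of asymptotic behavior. Their results are supported by simulations and by the classical limit theory at a fixed parameter [2], but have no error bounds.

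Later work described the estimator in any dimension as a projected Gaussian, asymptotically and at a fixed state [3,4]. The $N^{-1/2}$ infidelity of nearly pure states is well known [5], as is the special behavior of states aligned with the measurement [6]. Parameters drifting toward a boundary are studied in classical statistics [7]. Recent work relates the Fisher matrix to sample complexity in the small-error limit [8], and bounds the infidelity of likelihood maximization restricted to pure states [9]. To our knowledge, neither a uniformly accurate formula for the expected losses nor a sharp counterpart of $N^*$ in high dimension has been proved.

In this paper we provide both. Section II reviews the setting and the tools. In Section III we bound the effect of the Gaussian approximation on expected losses in any dimension (Proposition 1). We then derive the one-qubit formulas (Theorems 1 and 2) and the required amount of data in any dimension (Theorem 3). Section IV compares these results with [1] and shows that Theorem 3 is sharp up to logarithms for standard measurements. Section V concludes.

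## II. State tomography and estimation theory

### A. Estimator and expected losses

Let $\mathcal S$ be the set of $d\times d$ density matrices and put $D=d^2-1$. Let $\{\Pi_x\}$ be an informationally complete POVM with $m\ge d^2$ nonzero elements. The true state $\rho$ gives probabilities $p_x=\operatorname{Tr}\rho\Pi_x$, with minimum $p_{\min}$. From the counts $N_x$ of $N$ independent trials we form any maximizer $\rho^{\rm ml}$ of $\sum_xN_x\log\operatorname{Tr}\rho'\Pi_x$ over $\rho'\in\mathcal S$. The losses are
$$\Delta^{\rm HS}(\rho,\rho')=\tfrac12\operatorname{Tr}(\rho'-\rho)^2,\qquad \Delta^{\rm IF}(\rho,\rho')=1-\Big(\operatorname{Tr}\sqrt{\sqrt\rho\,\rho'\sqrt\rho}\Big)^2,$$
and the expected loss is $\bar\Delta_N=\mathbb E\,\Delta(\rho,\rho^{\rm ml})$.

If $p_{\min}>0$, the Fisher form on traceless Hermitian matrices is $F(h)=\sum_x(\operatorname{Tr}h\Pi_x)^2/p_x$. Let $G$ be the centered Gaussian matrix with covariance $F^{-1}$. For a nonnegative quadratic loss $Q(\rho'-\rho)$, the Cramér–Rao value is $\bar\Delta^{\rm CR}_N=\mathbb E\,Q(G)/N$. For the infidelity at a full-rank state one takes $Q=g_\rho$, where
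$$g_A(h)=\max_{X=X^\dagger}\operatorname{Tr}(hX-AX^2)$$
is the Bures metric. It is decreasing in $A$ and homogeneous of degree $-1$ in $A$.

The letters $c,C$ denote positive constants whose dependence is specified in each subsection.

### B. Two preliminary bounds

Put $f_x=N_x/N$, $\hat p_x=\operatorname{Tr}\rho^{\rm ml}\Pi_x$ and $\Lambda=N\,{\rm KL}(f\|p)$. Relative entropy dominates the squared Hellinger distance, and ${\rm KL}(f\|\hat p)\le{\rm KL}(f\|p)$. Agrawal [10] proved that $\mathbb Ee^{\Lambda/2}\le2^{m-1}$. Hence
$$N\sum_x\big(\sqrt{\hat p_x}-\sqrt{p_x}\big)^2\le4\Lambda,\qquad \mathbb E\Lambda^k\le C_km^k. \tag{1}$$

The Bures distance $b\in[0,\sqrt2]$ satisfies $\Delta^{\rm IF}=b^2(1-b^2/4)$, and $b^2$ is convex in each argument. On positive definite matrices, $b$ is the Riemannian distance of $g$. Its minimizing geodesics have the form $(1+tX)\rho(1+tX)$, $0\le t\le1$, with $X$ Hermitian [11].

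**Lemma 1.** Let $\rho,\rho'\in\mathcal S$ and $h=\rho'-\rho$.

(a) For both losses and $0<t\le1$, $\ \Delta(\rho,\rho')\le16t^{-2}\Delta(\rho,\rho+th)$.

(b) If $\rho>0$, then $\Delta^{\rm IF}\le4g_\rho(h)$. If also $-\eta\rho\le h\le\eta\rho$ with $\eta\le1/2$, then $|\Delta^{\rm IF}-g_\rho(h)|\le C\eta\, g_\rho(h)$ with $C$ absolute.

*Proof.* The Hilbert–Schmidt case is immediate. By continuity assume $\rho,\rho'>0$. The geodesic equals $\rho+th-t(1-t)X\rho X$, so it lies below the chord $\rho+th$. Thus $b^2\ge g_A(h)$ whenever $A\ge\rho$ and $A\ge\rho'$.

The chord dominates $\min(t,1-t)(\rho+\rho')$, and bounding its length gives $b^2\le8g_{\rho+\rho'}(h)$. Therefore $b^2(\rho,\rho+th)\ge t^2g_{\rho+\rho'}(h)\ge t^2b^2(\rho,\rho')/8$, which proves (a).

The chord also dominates $(1-t)\rho$, so $b^2\le4g_\rho(h)$. Under the last hypothesis it lies between $(1-\eta)\rho$ and $(1+\eta)\rho$, so $g_\rho(h)/(1+\eta)\le b^2\le g_\rho(h)/(1-\eta)$. Finally, $g_\rho(h)\le\frac14\operatorname{Tr}h\rho^{-1}h\le\eta^2/4$. ∎

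## III. Theoretical analysis

### A. Approximated maximum likelihood estimator

Following [1–4], let $\tilde\rho$ be the state nearest to $\rho+G/\sqrt N$ in the Fisher norm. The infidelity is not Lipschitz at the boundary, so closeness of $\tilde\rho$ and $\rho^{\rm ml}$ does not by itself give the error bound we need. We use the algebraic structure of the level sets of the loss. Put
$$\epsilon=(Np_{\min})^{-1/2},\qquad \omega=\max\{\Delta(\rho,\rho'):\rho'\in\mathcal S,\ NF(\rho'-\rho)\le1\}.$$

**Proposition 1.** For either loss, a state of any rank, and $\epsilon\le1$,
$$|\bar\Delta_N-\mathbb E\Delta(\rho,\tilde\rho)|\le C\epsilon\,\omega, \tag{2}$$
where $C$ depends only on $m$. For a fixed POVM and $p_0>0$, moreover, $\bar\Delta_N/\mathbb E\Delta(\rho,\tilde\rho)=1+O(N^{-1/2})$ uniformly over states with $p_{\min}\ge p_0$.

*Proof.* Let $V=\{y\in\mathbb R^m:\sum_x\sqrt{p_x}\,y_x=0\}$ and $\epsilon_x=(Np_x)^{-1/2}$. Define vectors in $V$ by
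$$z(\rho')_x=N\epsilon_x\operatorname{Tr}(\rho'-\rho)\Pi_x,\qquad Y_x=\epsilon_x(N_x-Np_x).$$
Let $\pi$ be the nearest-point map onto $\mathcal K=z(\mathcal S)$, and put $\ell(y)=\Delta(\rho,z^{-1}(\pi y))$. For a standard Gaussian $\xi$ on $V$, $\mathbb E\ell(\xi)=\mathbb E\Delta(\rho,\tilde\rho)$. Lemma 1(a) and $|\pi y|\le|y|$ give
$$\Delta(\rho,\rho')\le16\omega(1+|z(\rho')|^2),\qquad \ell(y)\le16\omega(1+|y|^2). \tag{3}$$

*Step 1: the estimator is an exact projection.* Write $\hat z=z(\rho^{\rm ml})$. Then $\hat z_x=2t_x+\epsilon_xt_x^2$ with $t_x=\sqrt N(\sqrt{\hat p_x}-\sqrt{p_x})$. By (1) and $\Lambda\le|Y|^2$, we have $|\hat z|\le4|Y|+4\epsilon|Y|^2$.

Every moment of $|Y|$ is bounded when $\epsilon\le1$. Hence both expectations in (2) are $O(\omega)$, and we may assume that $\epsilon$ is small. For the same reason, the event $|Y|>\epsilon^{-1/3}$ contributes $O(\epsilon\omega)$.

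On $V$ the log-likelihood equals $\sum_x[N_x\log(1+\epsilon_xz_x)-z_x/\epsilon_x]$ plus a constant. Its gradient is the projection onto $V$ of the vector with entries $(Y_x-z_x)/(1+\epsilon_xz_x)$. At the maximizer, this gradient lies in the normal cone of $\mathcal K$. Thus, when $|Y|\le\epsilon^{-1/3}$,
$$\hat z=\pi Y'\quad\text{for some }Y'\in V\text{ with }|Y'-Y|\le C\epsilon|Y|^2.$$

*Step 2: replacement of the counts.* For lattice points with $|y|\le\epsilon^{-1/3}$, Stirling's formula gives
$$\Pr(Y=y)=\Big(\sqrt N\prod_x\epsilon_x\Big)\frac{e^{-|y|^2/2}}{(2\pi)^{(m-1)/2}}\big[1+O(\epsilon(1+|y|^3))\big].$$
The first factor is the volume of a lattice cell, and the cells can be chosen of diameter $O(\epsilon)$. Sum over these cells, using (3) for the error terms and the Gaussian tail. The left side of (2) is then at most
$$C\epsilon\omega+\mathbb E\big[{\rm osc}(\xi);\,|\xi|\le2\epsilon^{-1/3}\big],$$
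where ${\rm osc}(y)$ is the oscillation of $\ell$ on the ball of radius $C\epsilon(1+|y|)^2$ about $y$.

*Step 3: the oscillation.* The sets $\{\ell>t\}$ form one semialgebraic family, with parameters $\rho,\Pi,N,t$ and an orthonormal basis of $V$. By the Tarski–Seidenberg theorem, the family is described by the signs of finitely many polynomials. Fix the parameters and discard the polynomials that vanish identically in $y$. The boundary of $\{\ell>t\}$ lies in the zero set of the product of the others, whose degree is bounded in terms of $m$.

Wongkew's theorem [12] states that, in a ball of radius $R$ in $\mathbb R^n$, the points within $a\le R$ of the zero set of a nonzero polynomial of degree at most $k$ have volume at most $C_{n,k}aR^{n-1}$.

Apply this on the shell $j-1\le|y|<j$, with $a=C\epsilon j^2$. A ball on which $\ell$ takes values on both sides of $t$ meets the boundary of $\{\ell>t\}$. By (3), only levels $t\le C\omega j^2$ occur. Integrating over $t$ bounds the expected oscillation by
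$$C\epsilon\omega\sum_{j\ge1}j^{m+2}e^{-(j-1)^2/2}\le C\epsilon\omega.$$
This proves (2).

*Step 4: relative error.* Now let constants depend on the POVM and $p_0$. The set $\mathcal K_1=\mathcal K\cap\{|z|\le1\}$ contains the image of $\rho+cN^{-1/2}(\mathcal S-\rho)$, so its $D$-dimensional volume is bounded below. Let $z_*\in\mathcal K_1$ maximize the Bures distance from $\rho$, with value $b_*$. By convexity of $b^2$, all points of $\frac{15}{16}z_*+\frac1{16}\mathcal K_1$ are within Bures distance $b_*/2$ of $z_*$. The projection of $\xi$ onto the span of $\mathcal K$ falls in this set with probability at least $c$. Hence $\mathbb E\ell(\xi)\ge c\omega$. The same argument applies to the Hilbert–Schmidt distance. ∎

### B. Expected losses for one qubit

Write $\rho=\frac12(1+\boldsymbol s\cdot\boldsymbol\sigma)$ and $\Pi_x=v_x1+\boldsymbol w_x\cdot\boldsymbol\sigma$. Let $\Sigma$ be the inverse of the Fisher matrix $\sum_x\boldsymbol w_x\boldsymbol w_x^T/p_x$. Write $\boldsymbol s=r\boldsymbol e$ with $r\ge0$ and $|\boldsymbol e|=1$, and put
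$$\tau^2=\boldsymbol e\cdot\Sigma\boldsymbol e,\qquad \kappa=\frac{(1-r)\sqrt N}{\tau}=\sqrt{\frac{2N}{N^*}},$$
where $N^*=2\tau^2/(1-r)^2$ is the scale of [1]. Let $Z$ be standard normal, with density $\phi$ and distribution function $\Phi$. Define
$$U(k)=k\phi(k)+(1-k^2)\Phi(-k),$$
$$\Gamma(k)=\mathbb E\big(\sqrt{(k+Z)_+}-\sqrt k\big)^2=k+k\Phi(k)+\phi(k)-\sqrt{k/2}\;e^{-k^2/4}\mathsf D_{-3/2}(-k),$$
where $\mathsf D_{-3/2}$ is the parabolic cylinder function. In this subsection and the next, constants depend only on the POVM unless a sequence of states is specified.

**Theorem 1.** Put
$$\Psi^{\rm HS}=\frac1{4N}\Big[\operatorname{tr}\Sigma-\frac{|\Sigma\boldsymbol e|^2}{\tau^2}U(\kappa)\Big],\qquad
\Psi^{\rm IF}=\Psi^{\rm HS}+\frac{r\tau}{2\sqrt N}\,\Gamma\Big(\frac{1+r}{2r}\kappa\Big), \tag{4}$$
with the last term zero at $r=0$. For every pure or mixed state and every $N\ge1/p_{\min}$, both losses satisfy
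$$\Big|\frac{\bar\Delta_N}{\Psi}-1\Big|\le\frac{C}{\sqrt{Np_{\min}}}.$$

*Proof.* The Fisher matrix lies between $\sum_x\boldsymbol w_x\boldsymbol w_x^T>0$ and $I/p_{\min}$. Hence
$$\|\Sigma\|\le C,\qquad (\tau\sqrt N)^{-1}\le\epsilon. \tag{5}$$
For a unit vector $\boldsymbol u\perp\boldsymbol e$, we have $(\boldsymbol w_x\cdot\boldsymbol u)^2\le v_x^2-(\boldsymbol w_x\cdot\boldsymbol s)^2$. The Fisher information along $\boldsymbol u$ is thus at most $\sum_x(v_x-\boldsymbol w_x\cdot\boldsymbol s)=1$, and $\operatorname{tr}\Sigma\ge2$. Since $U(\kappa)=\mathbb E[Z^2-\kappa^2;Z>\kappa]\le1/2$, it follows that $\Psi^{\rm HS}\ge1/(4N)$.

Use coordinates $z=\sqrt N\,\Sigma^{-1/2}(\boldsymbol s'-\boldsymbol s)$, and let $\xi$ be standard Gaussian in $\mathbb R^3$. The Bloch vector $\tilde{\boldsymbol s}$ of $\tilde\rho$ corresponds to the projection $\tilde z$ of $\xi$ onto an ellipsoid containing $0$.

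*Squared Hilbert–Schmidt distance.* The loss is $z\cdot\Sigma z/(4N)$. The ellipsoid lies in the half-space $n\cdot z\le\kappa$, where $n=\Sigma^{1/2}\boldsymbol e/\tau$. The projection $z^\circ$ of $\xi$ onto this half-space replaces $n\cdot\xi$ by $\min(n\cdot\xi,\kappa)$. Its expected loss is exactly $\Psi^{\rm HS}$.

If $\xi$ is in the ellipsoid, then $\tilde z=z^\circ$. Otherwise $|\tilde{\boldsymbol s}|=1$, so
$$|\tilde{\boldsymbol s}-\boldsymbol e|\le2|\tilde{\boldsymbol s}-\boldsymbol s|\le C|\xi|/\sqrt N.$$
In that case $\xi=\tilde z+\mu\tilde n$, where $0\le\mu\le|\xi|$ and $\tilde n$ is the unit vector along $\Sigma^{1/2}\tilde{\boldsymbol s}$. By (5),
$$|\tilde n-n|\le C\epsilon|\xi|,\qquad \kappa-n\cdot\tilde z=\frac{\sqrt N\,|\tilde{\boldsymbol s}-\boldsymbol e|^2}{2\tau}\le C\epsilon|\xi|^2.$$
Let $z'$ be the foot of $\tilde z$ on the plane $n\cdot z=\kappa$. The point $z'+\mu n$ projects to $z'$ and is within $C\epsilon|\xi|^2$ of $\xi$. Projections are contractions, so $|\tilde z-z^\circ|\le C\epsilon|\xi|^2$. The two expected losses therefore differ by $O(\epsilon/N)$. Since $\omega\le C/N$, (2) proves the claim.

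*Infidelity.* We use the exact identity
$$\Delta^{\rm IF}=\Delta^{\rm HS}+\tfrac14\Big(\sqrt{1-|\boldsymbol s'|^2}-\sqrt A\Big)^2,\qquad A=1-r^2. \tag{6}$$
Put $\beta=2r\tau/\sqrt N$, $X_1=\beta\,n\cdot\xi$ and $X_2=\xi\cdot\Sigma\xi/N$. Every unphysical point projects to a pure state, so $1-|\tilde{\boldsymbol s}|^2=(A-X_1-X_2)_+$ exactly. Define
$$\psi(x)=\big(\sqrt{(A-x)_+}-\sqrt A\big)^2,\qquad R=\frac{\beta^2}{A+\beta}.$$
The last term of (6) is then $\psi(X_1+X_2)/4$, while the last term of (4) is $\mathbb E\psi(X_1)/4$.

We have $\psi(x)\le Cx^2/(A+|x|)$, with a matching lower bound for $x\le0$. Thus $\Psi^{\rm IF}\ge c(N^{-1}+R)$. On $|z|\le1$ we have $\big||\boldsymbol s'|^2-r^2\big|\le\beta+C/N$, so $\omega\le C(N^{-1}+R)$. By (2), it remains to prove
$$\mathbb E|\psi(X_1+X_2)-\psi(X_1)|\le C\epsilon(N^{-1}+R). \tag{7}$$

Split $\psi=\psi_1+\psi_2$, where $\psi_1(x)=\psi(\min(x,A/2))$. Then $|\psi_1'(x)|\le C|x|/(A+|x|)$. The function $\psi_2$ increases by at most $A$ on $[A/2,A]$ and is constant on either side.

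Suppose $r\ge1/2$. By (5), $X_2\le C\epsilon\beta|\xi|^2$, so $\psi_1$ contributes at most $C\epsilon R$. The contribution of $\psi_2$ is at most
$$A\sup_{k\ge A/(2\beta)}\Pr\big(k-C\epsilon|\xi|^2\le n\cdot\xi\le k\big).$$
On the shell $j-1\le|\xi|<j$, this event lies in a slab of width $C\epsilon j^2$ and is empty unless $k\le Cj^2$. Summing over shells bounds its probability by $C\epsilon(1+k)^{-2}$. Thus $\psi_2$ also contributes at most $C\epsilon R$.

Suppose $r<1/2$. Then $A\ge3/4$, $X_2\le C|\xi|^2/N$ and $|X_1|\le C|\xi|/\sqrt N$. The derivative bound for $\psi_1$ and the Gaussian tail bound for $\psi_2$ give $O(N^{-3/2})=O(\epsilon/N)$. This proves (7). ∎

### C. States aligned with the measurement

Theorem 1 is asymptotically exact along every sequence of states with $Np_{\min}\to\infty$. We now treat bounded $Np_{\min}$.

Along a subsequence, one fixed outcome has probability $O(1/N)$. Its POVM element must be proportional to $1-\boldsymbol e_0\cdot\boldsymbol\sigma$ for a unit vector $\boldsymbol e_0$. Merge all elements proportional to this one into $\Pi_0=v(1-\boldsymbol e_0\cdot\boldsymbol\sigma)$, which does not change the set of likelihood maximizers. Write
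$$\boldsymbol s_N=(1-y_N/N)\boldsymbol e_0+\boldsymbol a_N/\sqrt N,\qquad \boldsymbol a_N\perp\boldsymbol e_0. \tag{8}$$
Here $y_N$ is bounded and $|\boldsymbol a_N|^2\le2y_N$. Along a further subsequence, therefore, $(\boldsymbol a_N,y_N)\to(\boldsymbol a,y)$.

Let $\boldsymbol w_x^\perp$ be the projection of $\boldsymbol w_x$ onto $\boldsymbol e_0^\perp$. By informational completeness, the matrix
$$J=\sum_{x\ne0}\frac{\boldsymbol w_x^\perp\boldsymbol w_x^{\perp T}}{p_x(\boldsymbol e_0)}$$
is positive definite on $\boldsymbol e_0^\perp$. Take independent $K\sim{\rm Poisson}(vy)$ and $\boldsymbol Z\sim\mathcal N(\boldsymbol a,J^{-1})$. Let $(\hat{\boldsymbol a},\hat y)$ maximize
$$K\log y'-vy'-\tfrac12(\boldsymbol a'-\boldsymbol Z)\cdot J(\boldsymbol a'-\boldsymbol Z)\quad\text{over }2y'\ge|\boldsymbol a'|^2, \tag{9}$$
with $0\log0=0$. The maximizer is unique, because the objective is strictly concave in $\boldsymbol a'$ and either strictly concave or strictly decreasing in $y'$.

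**Theorem 2.** Along any such sequence,
$$N\bar\Delta_N^{\rm HS}\to\tfrac14\mathbb E|\hat{\boldsymbol a}-\boldsymbol a|^2,$$
$$N\bar\Delta_N^{\rm IF}\to\tfrac14\mathbb E\Big[|\hat{\boldsymbol a}-\boldsymbol a|^2+\Big(\sqrt{2\hat y-|\hat{\boldsymbol a}|^2}-\sqrt{2y-|\boldsymbol a|^2}\Big)^2\Big].$$

*Proof.* In the coordinates (8), $N(1-|\boldsymbol s'|^2)=2y'-|\boldsymbol a'|^2-y'^2/N$. The $x=0$ term of (1) gives
$$|\boldsymbol a^{\rm ml}|^2\le2y^{\rm ml}\le C(1+\Lambda).$$
Thus the rescaled estimates are tight. By (6) and (1), $N\Delta$ is uniformly integrable for both losses.

Since $\sum_{x\ne0}\boldsymbol w_x=v\boldsymbol e_0$, Taylor expansion gives the log-likelihood, up to a constant, as
$$N_{x=0}\log y'-vy'+\boldsymbol\zeta_N\cdot\boldsymbol a'-\tfrac12\boldsymbol a'\cdot J\boldsymbol a'+o_P(1),\qquad \boldsymbol\zeta_N=\sum_{x\ne0}\frac{N_x\boldsymbol w_x^\perp}{\sqrt N\,p_x(\boldsymbol e_0)},$$
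uniformly on bounded sets. The Poisson limit theorem, and the central limit theorem conditional on $N_{x=0}$, show that $(N_{x=0},\boldsymbol\zeta_N)$ converges in law to $(K,J\boldsymbol Z)$.

Every point with $2y'>|\boldsymbol a'|^2$ is physical for large $N$. Hence, in any joint subsequential limit, the value of (9) at the estimate is at least its value at each such point. The limit of the estimate is therefore the unique maximizer. Equation (6) and uniform integrability complete the proof. ∎

### D. Required amount of data in arbitrary dimension

Let $\rho>0$, and let $E_1,\dots,E_D$ be an $F$-orthonormal basis of the traceless Hermitian matrices. Parametrize states as $\rho+\sum_j\theta_jE_j$. Define
$$S_x=\Big(\frac{\operatorname{Tr}E_j\Pi_x}{p_x}\Big)_{j=1}^D,\qquad H_j=\rho^{-1/2}E_j\rho^{-1/2},\qquad H(\theta)=\sum_j\theta_jH_j.$$
The outcome probabilities are $p_x(1+S_x\cdot\theta)$, and nonnegativity reads $H(\theta)\ge-1$. The random score $S$ has mean zero and covariance $I$. Put
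$$N^\sharp=\Big\|\sum_jH_j^2\Big\|,\qquad M=\max_x|S_x|,\qquad N_c=N^\sharp+dM^2. \tag{10}$$
These quantities do not depend on the basis.

The number $N^\sharp$ measures the Gaussian fluctuation relative to $\rho$ in all directions at once. For a qubit, $N^*/2$ is the variance of the diagonal entry of $\rho^{-1/2}G\rho^{-1/2}$ belonging to the smaller eigenvalue of $\rho$. Thus $N^\sharp$ is a matrix version of $N^*/2$.

**Theorem 3.** There are absolute constants $c,C$ with the following property. For any dimension, informationally complete POVM and full-rank state, suppose that $N\ge N_c$ and
$$\eta:=\sqrt{N_c/N}\,\log(mN/N_c)\le c.$$
Then, for the infidelity and for every nonnegative quadratic loss,
$$|\bar\Delta_N-\bar\Delta_N^{\rm CR}|\le C\eta\,\bar\Delta_N^{\rm CR}.$$

Direct localization in the Fisher norm, as in self-concordance arguments [13], calls for $N\gg DM^2\ge D^2$. In contrast, $N_c$ can be of order $D^{3/2}$. We gain by expanding the likelihood equation to second order and controlling the remainder one direction at a time. Expansions of this type go back to robust regression [14], and the same equation occurs in empirical likelihood [15].

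*Proof.* All constants in this proof are absolute. Let $P$ and $P_N$ denote the true and empirical averages. Write $S_1,\dots,S_N$ for the observed scores, and put
$$\bar S=P_NS,\qquad W=P_NSS^T-I,\qquad |\theta|_\infty=\max_x|S_x\cdot\theta|\ge|\theta|,$$
$$\nu=\sqrt{N_c/N},\qquad \delta=M/\sqrt N\le\nu/\sqrt d,\qquad q=5\log(m/\nu^2).$$
Then $q\nu=5\eta$, and we may assume $q\delta^2\le1$. Fix a quadratic loss $Q$, regarded as a matrix in the coordinates $\theta$.

We use the matrix Bernstein inequality [16] in the following form. Let $X_i$ be i.i.d. centered Hermitian matrices of size at most $m$, with $\|\mathbb EX_i^2\|\le v^2$ and $\|X_i\|\le3vM$. Then
$$\Big(\mathbb E\Big\|\frac1N\sum_iX_i\Big\|^q\Big)^{1/q}\le Cv\Big(\sqrt{\frac qN}+\frac{Mq}N\Big)\le Cv\sqrt{\frac qN}. \tag{11}$$
A random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$. Steps 1–3 will therefore define an event $\mathcal E$ with $\Pr(\mathcal E^c)\le Cme^{-q}$.

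*Step 1: linear terms.* Apply (11) to $W$, to $H(\bar S)$, to the coordinates of $\bar S$, and to each $S_x\cdot\bar S$. With $\lambda=C\sqrt q\,\delta$ and $\varrho=Cd\sqrt{q/N}$, we obtain on $\mathcal E$
$$\|W\|\le\lambda,\quad |\bar S|_\infty\le\lambda/2,\quad |\bar S|\le\varrho,\quad \|H(\bar S)\|\le C\eta. \tag{12}$$
We may assume $\delta\le\lambda\le1/10$. Since $m^{1/q}\le e$, the $L^q$ norm of $|\bar S|_\infty$ is also at most $C\sqrt q\,\delta$.

*Step 2: the quadratic term.* Let $T_w=P[(S\cdot w)SS^T]$, so that $\|T_w\|\le|w|_\infty$ and $T_wu=T_uw$. Define
$$\theta^{(2)}=(T_{\bar S}-W)\bar S=\frac1{N^2}\sum_{i,j}B_iS_j,\qquad B_i=I-S_iS_i^T+T_{S_i}.$$
Both $B_i$ and $B_iS_i$ are centered. For the latter, note that $\mathbb E\,T_{S_i}S_i=P[|S|^2S]$.

Let $L(\theta)=\sum_j\theta_jL_j$, with $L_j$ Hermitian of size at most $d$, and put $v^2=\|\sum_jL_j^2\|$. Then $\|L(\theta)\|\le v|\theta|$. We claim that
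$$\big(\mathbb E\|L(\theta^{(2)})\|^q\big)^{1/q}\le Cv\eta/\sqrt N. \tag{13}$$

Since $|B_iS_i|\le3M^2|S_i|$ and $P|S|^2=D$, (11) bounds the terms $i=j$ by $Cvd\delta^2\sqrt{q/N}$.

For the terms $i\ne j$ we use the standard decoupling argument [17]. Their sum is four times the average, over subsets $\mathcal I$ of the trials, of the sum over $i\in\mathcal I$, $j\notin\mathcal I$. For fixed $\mathcal I$, replace $S_j$ by an independent copy $S_j'$. The result is a conditional expectation of the full decoupled sum. By Jensen's inequality, it suffices to bound $N^{-1}\sum_iL(B_iw)$ with $w=\bar S'$.

Given $w$, write $B_iw=[w-(S_i\cdot w)S_i]+T_wS_i$. After applying $L$, each part is centered and has norm at most $2vM|w|_\infty$. Each also has second moment at most $|w|_\infty^2\sum_jL_j^2$, as one sees for the second part by diagonalizing $T_w$. Applying (11) and then averaging over $w$ gives $Cvq\delta/\sqrt N$. This proves (13).

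We include in $\mathcal E$ the resulting bounds for $L=H$, and for $L(\theta)=u\cdot\theta$ with $u\in\mathcal U$. Here $\mathcal U$ consists of all $S_x$ and an orthonormal eigenbasis of $Q$.

*Step 3: the nonlinear fluctuation.* Let $\varphi(t)=t^2/(1+t)$ and $\Theta_0=\{|\theta|\le2\varrho,\ |\theta|_\infty\le\lambda\}$. For a unit vector $u$, put
$$\Xi_u=\sup_{\theta\in\Theta_0}\big|(P_N-P)[(u\cdot S)\varphi(S\cdot\theta)]\big|.$$
With $c_i=u\cdot S_i$, the map $t\mapsto c_i\varphi(t/c_i)$ vanishes at zero and is $C\lambda$-Lipschitz for $|t|\le\lambda|c_i|$. Terms with $c_i=0$ vanish. The contraction principle [18, Theorem 4.12] removes such maps from a Rademacher supremum at the cost of twice their Lipschitz constant. After symmetrization with independent signs $\varepsilon_i$, it gives
$$\mathbb E\,\Xi_u\le C\lambda\varrho\;\mathbb E\Big|\frac1N\sum_i\varepsilon_ic_iS_i\Big|\le C\lambda\varrho\delta.$$

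Talagrand's inequality [19] states that such a supremum, over functions with variance at most $\varsigma^2$ and absolute value at most $R$, exceeds twice its mean plus $C(\varsigma\sqrt{t/N}+Rt/N)$ with probability at most $e^{-t}$. Take $\varsigma=2\lambda^2$, $R=2M\lambda^2$ and $t=q+5d$. Outside probability $e^{-q-5d}$,
$$\Xi_u\le C\lambda^2\varrho\le Cq^{3/2}\nu^2/\sqrt N\le C\eta/\sqrt N. \tag{14}$$

Choose a $1/4$-net of the unit sphere of $\mathbb C^d$ with at most $9^{2d}\le e^{5d}$ points $\chi$. Define $u_\chi$ by $u_\chi\cdot\theta=\langle\chi|H(\theta)|\chi\rangle$. Then $|u_\chi|^2\le N^\sharp$ and $\|H(\theta)\|\le2\max_\chi|u_\chi\cdot\theta|$. We include (14) in $\mathcal E$ for the directions of all nonzero $u_\chi$ and $u\in\mathcal U$.

*Step 4: the likelihood equation.* Work on $\mathcal E$. The equation $P_N[S/(1+S\cdot\theta)]=0$ is equivalent to
$$\theta=\mathcal A(\theta):=\bar S-W\theta+P_N[S\varphi(S\cdot\theta)].$$
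For $\theta\in\Theta_0$, Cauchy–Schwarz gives $|P_N[S\varphi(S\cdot\theta)]|\le2\lambda\|I+W\||\theta|$. Hence $|\mathcal A(\theta)-\bar S|\le10\lambda\varrho$ and $|\mathcal A(\theta)|\le2\varrho$.

The set $\Theta=\{\theta\in\Theta_0:|\theta-\bar S|\le10\lambda\varrho\}$ is compact and convex, and contains $\bar S$. For $\theta\in\Theta$,
$$\begin{aligned}\mathcal A(\theta)-\bar S-\theta^{(2)}={}&(T_{\theta+\bar S}-W)(\theta-\bar S)-P\Big[\frac{S(S\cdot\theta)^3}{1+S\cdot\theta}\Big]\\&+(P_N-P)[S\varphi(S\cdot\theta)].\end{aligned}$$
The first two terms have norm at most $C\lambda^2\varrho$. For the second, this follows from Bessel's inequality $|P[Sf]|^2\le Pf^2$. Combining this with (12)–(14), we get
$$|u\cdot(\mathcal A(\theta)-\bar S)|\le\frac{C\eta|u|}{\sqrt N}\quad(u\in\mathcal U),\qquad \|H(\mathcal A(\theta))\|\le C\eta. \tag{15}$$
Taking $u=S_x$ shows that $|\mathcal A(\theta)|_\infty\le\lambda/2+C\eta\delta\le\lambda$ when $c$ is small. Thus $\mathcal A$ maps $\Theta$ into itself, and Brouwer's theorem gives a fixed point.

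By (15), the fixed point is a full-rank state. The log-likelihood is strictly concave because $I+W>0$. The fixed point is therefore the maximum likelihood estimate $\hat\theta$. On $\mathcal E$ we conclude that
$$Q(\hat\theta-\bar S)\le C\eta^2\operatorname{tr}Q/N,\qquad \|H(\hat\theta)\|\le C\eta. \tag{16}$$

*Step 5: expectations.* For every data set,
$$\sum_x\big(\sqrt{\hat p_x}-\sqrt{p_x}\big)^2=P\frac{(S\cdot\hat\theta)^2}{\big(1+\sqrt{1+S\cdot\hat\theta}\big)^2}\ge\frac{|\hat\theta|^2}{4+2M|\hat\theta|}.$$
By (1), $\sqrt N|\hat\theta|\le C(1+\Lambda)$, so $\mathbb EN^2|\hat\theta|^4\le Cm^4$. Also $\mathbb EN^2|\bar S|^4\le4D^2$. Cauchy–Schwarz now gives
$$N\,\mathbb E\big[|\hat\theta|^2+|\bar S|^2;\mathcal E^c\big]\le Cm^2(me^{-q})^{1/2}=C\nu^5. \tag{17}$$
Hence $\mathbb EQ(\hat\theta-\bar S)\le C\eta^2\operatorname{tr}Q/N$. Since $\mathbb EQ(\bar S)=\operatorname{tr}Q/N=\bar\Delta_N^{\rm CR}$, the triangle inequality in $L^2$ proves the theorem for quadratic losses.

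For the infidelity, take $Q=g_\rho$. On $\mathcal E$, Lemma 1(b) and (16) give $\Delta^{\rm IF}=(1+O(\eta))Q(\hat\theta)$. On $\mathcal E^c$, use $\Delta^{\rm IF}\le4Q(\hat\theta)$ and (17). ∎

## IV. Analysis of standard measurements

### A. Three orthogonal measurements on one qubit

For the XYZ measurement, $p_{\min}=(1-\max_\alpha|s_\alpha|)/6$. At the state with spherical coordinates $(0.99,\pi/4,\pi/4)$ studied in [1], $1/p_{\min}\approx20$, whereas $N^*\approx3.8\times10^4$. The error parameter of Theorem 1 is thus small long before the boundary effect ends.

The function $\Psi^{\rm HS}$ is the approximation of [1], provided the factor $1-\|\boldsymbol s\|^2$ in its last term is read as $(1-\|\boldsymbol s\|)^2$.

The infidelity formulas differ at leading order. Fix a direction off the measurement axes, and let $r\to1$ and $N\to\infty$ with $\kappa>0$ fixed. Theorem 1 gives
$$\bar\Delta^{\rm IF}_N/\bar\Delta_N^{\rm CR}\to4\kappa\Gamma(\kappa), \tag{18}$$
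whereas the mixed-state formula of [1] gives $\Phi(\kappa)-\kappa\phi(\kappa)+4\kappa^2\Phi(-\kappa)$. As $\kappa\to0$, the latter tends to $1/2$, while (18) behaves as $4\kappa/\sqrt{2\pi}$. The earlier formula can therefore be too large by an unbounded factor.

For large $\kappa$, expanding the square root in $\Gamma$ gives
$$4\kappa\Gamma(\kappa)=1+\frac{15}{32}\frac{N^*}{N}+O\big((N^*/N)^2\big).$$
In this limit the Cramér–Rao value is approached algebraically, rather than exponentially as in the formula of [1]. Both discrepancies come from the second-order expansion of the infidelity, which [1] suggested as the cause of its reduced accuracy at small $N$.

Near a measurement axis, Theorem 2 applies with $v=1/6$ and $J=I/3$. The solution of (9) is $(\boldsymbol Z,6K)$ if $12K\ge|\boldsymbol Z|^2$. Otherwise it is
$$\hat{\boldsymbol a}=\frac13\Big(1+\sqrt{1+36K/|\boldsymbol Z|^2}\Big)\boldsymbol Z,\qquad \hat y=|\hat{\boldsymbol a}|^2/2.$$
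For an exactly aligned pure state, $K=0$ and both expected losses are asymptotic to $2/(3N)$. The limit of (4) along the axis is $3/(2N)$. Hence the dependence on $Np_{\min}$ in Theorem 1 cannot be dropped.

### B. Covariant measurements in higher dimension

**Corollary 1.** Suppose that the POVM is a single orbit of an irreducible group of unitaries, and that the eigenvalues of $\rho$ lie in $[1/(2d),2/d]$. Then $N^\sharp\le N_c\le CN^\sharp$, and for all $N$,
$$\bar\Delta^{\rm IF}_N/\bar\Delta_N^{\rm CR}\le CN/N_c,$$
with $C$ absolute. Thus $N\gtrsim N_c$ is necessary for the Cramér–Rao value to describe the expected infidelity, and $N\gg N_c\log^2m$ is sufficient.

*Proof.* For any full-rank state, $A_x=\rho^{1/2}\Pi_x\rho^{1/2}/p_x$ is a density matrix and $S_x\cdot\theta=\operatorname{Tr}A_xH(\theta)$. Therefore
$$D=P\operatorname{Tr}[A\,H(S)]\le\big(P\operatorname{Tr}H(S)^2\big)^{1/2}\le(dN^\sharp)^{1/2}.$$

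First take $\rho=1/d$. By symmetry $|S_x|$ is constant, so $M^2=D$ and $N_c\le\frac73N^\sharp$. Schur's lemma gives $\sum_jH_j^2=N^\sharp1$. Since $g_\rho(h)=\frac d4\operatorname{Tr}h^2$, the Cramér–Rao infidelity is $N^\sharp/(4N)$. The actual infidelity is at most one, which proves the bound.

For the other states, $\rho$ and all $p_x$ change by factors between $1/2$ and $2$. Hence $F$, $g_\rho$, $M$ and $N^\sharp$ change by bounded factors. Sufficiency is Theorem 3. ∎

Consider XYZ measurements on each of $n$ qubits, so that $m=6^n$. At $\rho=1/d$, the Fisher matrix for the Pauli expectations is diagonal, with entry $3^{-k}$ for a Pauli operator of weight $k$. Hence $N^\sharp=10^n-1$. For the states in Corollary 1, order $10^n$ trials are necessary and order $n^210^n$ suffice.

For a Weyl–Heisenberg symmetric informationally complete POVM at $\rho=1/d$, we have $F(h)=\frac d{d+1}\operatorname{Tr}h^2$ and $N^\sharp=(d+1)(d^2-1)$. The corresponding orders are $d^3$ and $d^3\log^2d$.

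## V. Conclusions

We analyzed the expected losses of maximum likelihood tomography with finite data. For one qubit and any finite informationally complete POVM, Theorems 1 and 2 together give the leading behavior in every regime of the state and the number of trials. In arbitrary dimension, Proposition 1 reduces the expected losses to Gaussian integrals with a controlled error. Theorem 3 gives an explicit amount of data after which the Cramér–Rao values apply.

We have not computed the numerical constants, and the aligned regime is treated only for a qubit. The necessity of $N_c$ is proved for the class in Corollary 1, where a factor $\log^2m$ remains between the two bounds.
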